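# A Sharp Degree Bound for Morse Costs that Share the Phase Portrait of the Rayleigh Quotient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahony and Absil showed that the Newton flow of a Rayleigh quotient on $S^{n-1}$, timed so that the cost grows at a constant rate, generically runs from each eigenvector to the next. We study how far this extends to other costs. Let $n\ge4$ and let $f$ be a Morse function on $S^{n-1}$ with at least one saddle. If the flow of $f$ skips no critical value, then $f$ has exactly $2n$ critical points and its saddle levels are nested quadratic cones. If $f$ is also a polynomial of degree at most $2n-4$, then it is an increasing function of a Rayleigh quotient. The bound is sharp. There are a polynomial of degree $2n-3$ and a symmetric tensor of order $2n-2$ whose flows visit their critical points in ascending order from almost every start, although these points are not the eigenvectors of any symmetric matrix.

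**Keywords:** Rayleigh quotient flow, Newton's method, tensor eigenvectors, Morse function, rigidity.

## 1 Introduction

The continuous-time Rayleigh quotient iteration was proposed by Chu (Chu, 1986). Mahony and Absil (Mahony & Absil, 2003) identified it with the Newton flow of $r_A(x)=x^TAx$ on the sphere, scaled so that $\dot r_A=2$, and proved that a generic solution reaches the next eigenvector of $A$ in finite time. A version for subspaces followed (Absil *et al.*, 2008). The scaled Newton flow makes sense for any cost. One may therefore hope to use it to list other critical points in order, for instance the eigenvectors of a symmetric tensor, for which Newton iterations and dynamical systems have both been studied (Jaffe *et al.*, 2018; Benson & Gleich, 2019). In Euclidean space, following Newton trajectories from one solution to another goes back to Branin (Branin, 1972). Hirsch and Quapp (Hirsch & Quapp, 2004) related monotonicity of the cost along such trajectories to convexity of its level sets. We know of no earlier work that determines which costs share the ascending property of $r_A$.

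This paper gives a converse to the theorem of Mahony and Absil for Morse costs with a saddle on $S^{n-1}$, $n\ge4$. The smooth costs whose flow skips no critical value are characterised exactly (Theorem 4.5). Among polynomials, such a cost must have degree at least $2n-3$ unless it is a function of a Rayleigh quotient (Theorem 4.6). The same bound holds with no requirement on the order of the visits, provided a dense set of solutions begin and end at critical points. Explicit examples attain the bound (Theorem 4.7). For symmetric tensors the least possible order is $2n-2$, and no odd order occurs (Corollary 4.8).

Section 2 defines the flow and the properties under study. Section 3 shows that these properties force a quadratic cone into each saddle level. Section 4 opens with an example that explains the hypotheses and then treats smooth and polynomial costs. Section 5 contains concluding remarks.

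## 2 The Rayleigh Quotient Flow and the Scaled Newton Flow

This section extends the Rayleigh quotient flow to arbitrary costs and collects some facts about quadratic cones.

Write $S=S^{n-1}$ and $m=n-1\ge2$. Coordinates and eigenvalues are numbered from $0$ to $m$. The projection onto $T_xS$ is $\pi_x$, and $P\succ Q$ means that $P-Q$ is positive definite. A *cost* is a $C^\infty$ function $f$ on $S$. It is *Morse* if its critical points are non-degenerate. A *saddle* of a Morse cost is a critical point of index between $1$ and $m-1$.

Let $G$ and $H$ be the Riemannian gradient and Hessian of $f$. Following Branin, set
$$K=\operatorname{adj}(H)\,G,\qquad D=\langle G,K\rangle ,$$
so that $HK=(\det H)G$. At a non-critical point let $B$ be the compression of $H$ to $G^\perp\subset T_xS$. Up to sign, $B/|G|$ is the second fundamental form of the level set. Using an orthonormal basis that begins with $G/|G|$, one finds
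$$D=|G|^2\det B. \tag{1}$$
If $D=0$ at such a point, then $K\in\ker B$. If $D\neq0$, there is exactly one tangent vector $X$ with $HX\in\mathbb RG$ and $df(X)=2$. The *scaled Newton flow* is
$$\dot x=X=2K/D. \tag{2}$$
A *solution* is a maximal integral curve of $X$ in $\{D\ne0\}$. Where $H$ is invertible, $X=2N/df(N)$, with $N=-H^{-1}G$ the Newton vector. Replacing $f$ by $\psi\circ f$, with $\psi'\neq0$, only reparameterises the solutions.

For $f=r_A$ one has $X=\pi_x(A-r_AI)^{-1}x$ (Mahony & Absil, 2003, Section 3). On $\mathbb Rx\oplus T_xS$ the matrix of $2(A-r_AI)$ is $\begin{pmatrix}0&G^T\\G&H\end{pmatrix}$. Hence
$$D=-2^n\det(A-r_AI),\qquad K=-2^{n-1}\pi_x\operatorname{adj}(A-r_AI)\,x. \tag{3}$$

**Definition 2.1** *Let $f$ be a cost with finitely many critical values.*

*i) $f$ is* ascending *if, for almost every $x$, the solution through $x$ exists and tends in forward time to a critical point at the next critical value above $f(x)$, and in backward time to a critical point at the next critical value below $f(x)$.*

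*ii) $f$* skips *the critical value $c$ if $D\ne0$ at some point of $f^{-1}(c)$. Equivalently, a non-empty open set of solutions crosses this level at non-critical points.*

*iii) $f$ is* connecting *if, for a dense set of $x$, the solution through $x$ exists and tends to some critical point in each direction of time.*

An ascending cost is connecting and skips no critical value. The theorem of Mahony and Absil, applied to $A$ and $-A$, shows that $r_A$ is ascending when $A$ has distinct eigenvalues.

Let $Q$ be an indefinite symmetric matrix with kernel $\mathbb Rp$, $|p|=1$, and let $q(x)=x^TQx$. We call $C=\{x\in S:q(x)=0\}$ a *cone* with vertices $\pm p$. Its *index* is the number of negative eigenvalues of $Q$. Let $U$ be the unit sphere of $p^\perp$. In the polar coordinates
$$x=\cos\theta\,p+\sin\theta\,u,\qquad(\theta,u)\in[0,\pi]\times U,$$
one has $q(x)=\sin^2\theta\,q(u)$, and $0$ is a regular value of $q|_U$. Thus $C$ is a union of half great circles from $p$ to $-p$, called *rulings*. It is connected, it satisfies $C=-C$, and it is smooth away from $\pm p$. At a smooth point the second fundamental form is a multiple of $Q$ restricted to $\{x,Qx\}^\perp$. The radical of $Q$ on $(Qx)^\perp$ is $\mathrm{sp}\{x,p\}$, so the kernel of the second fundamental form is exactly the direction of the ruling.

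Let $\lambda_k$, $1\le k\le m-1$, be a simple eigenvalue of $A$ with $k$ eigenvalues below it. Then $C=\{r_A=\lambda_k\}$ is a cone of index $k$. Eq. 3 gives, with a constant $\kappa>0$,
$$(-1)^kD=2^n(r_A-\lambda_k)\prod_{i\ne k}|\lambda_i-r_A|\ \text{ near }C,\qquad(-1)^kK=\kappa\cos\theta\sin\theta\,\partial_\theta\ \text{ on }C. \tag{4}$$

**Lemma 2.2 (division)**

*i) A real polynomial that vanishes on the real zeros of an indefinite quadratic form is divisible by that form.*

*ii) If a cost $F$ vanishes on the cone $C$, then $dF(\pm p)=0$ and $F=aq$, with $a$ smooth on $[0,\pi]\times U$. If $F$ depends smoothly on a parameter, so does $a$.*

**Proof** i) In suitable linear coordinates the form is $y_0^2-g(y')$, with $g$ positive on a non-empty open set. The remainder on division is $y_0R_1(y')+R_0(y')$. It vanishes at $y_0=\pm\sqrt{g(y')}$ over that set, so $R_0=R_1=0$.

ii) The directions of the rulings span $p^\perp$, so $dF(\pm p)=0$. Therefore $F/\sin^2\theta$ is smooth on $[0,\pi]\times U$. It vanishes on the regular zero set of $q(u)$, and Hadamard's lemma applies. △

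## 3 Connections between the Scaled Newton Flow and Quadratic Cones

This section shows that the quadratic approximation of a saddle level must be exact. For a saddle $p$, let $Q_p$ equal $\frac12H(p)$ on $p^\perp$, with $Q_pp=0$, and let $C_p$ be its cone. Call $p$ *conical* if $f$ is constant on $C_p$.

The first lemma is classical, as is the idea of continuing a hypersurface along its rulings (Chern & Lashof, 1957; Hartman & Nirenberg, 1959).

**Lemma 3.1** *Suppose that $\dim\ker B=1$ on an open part of a level set that is free of critical points. Then the integral curves of $\ker B$ there are arcs of great circles.*

**Proof** Regard $\nu=G/|G|$ as a map from the level set to $\mathbb R^n$. Its differential is $B/|G|$, of constant rank $n-3$. By the constant rank theorem, $\nu$ and the image of $d\nu$ are constant along each integral curve. Together they span a subspace of dimension $n-2$ orthogonal to $x$. The curve therefore lies in a fixed plane through the origin. △

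**Lemma 3.2 (saddles are conical)** *Let $n\ge4$ and let $p$ be a saddle of a Morse cost $f$. Suppose that either (a) $f$ does not skip $f(p)$, or (b) $f$ is real analytic and connecting. Then $p$ is conical.*

**Proof** Put $c=f(p)$, $C=C_p$ and $q(x)=x^TQ_px$. In normal coordinates $\xi$ at $p$ one has $N=-\xi+O(|\xi|^2)$. Choose a small open ball $W$ about $p$ on which $H$ is invertible and $\langle N,\xi\rangle\le-|\xi|^2/2$. Every trajectory of $N$ in $W\setminus\{p\}$ runs from $\partial W$ to $p$. Let $\Sigma=f^{-1}(c)\cap W\setminus\{p\}$.

*Step 1: $D=0$ on $\Sigma$.* In case (a) this is assumed. In case (b), suppose that $D(z)\ne0$ for some $z\in\Sigma$. Then $df(N)(z)\neq0$. Assume first that it is positive.

The points $z'$ near $z$ with $f(z')>c$ and $df(N)(z')>0$ form a non-empty open set. Along the $N$-trajectory from $z'$ the cost tends to $c<f(z')$, so $df(N)$ has a first zero, at a point $z''\ne p$. The forward solution of Eq. 2 from $z'$ follows this trajectory and ends at the non-critical point $z''$. This contradicts (b). If $df(N)(z)<0$, use points with $f(z')<c$ and backward solutions.

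*Step 2: $f=c$ on $C\cap W$.* On $\Sigma$ the vector $N=-K/\det H$ is non-zero and lies in $\ker B$. It spans $\ker B$, since $Bw=0$ implies $Hw\in\mathbb RG$. By Lemma 3.1 the trajectories of $N$ in $\Sigma$ are great circle arcs. They end at $p$, so $\Sigma$ is a union of radii of $W$.

Suppose that $q(u)=0$ but the radius in direction $u$ is not in $\Sigma$. Then the radii in all nearby directions $w$ also miss $\Sigma$, so $f-c$ has one sign on the sector they fill. It follows that $q(w)=\lim_{\theta\to0}(f-c)/\theta^2$ does not change sign near $u$. This is impossible, because $0$ is a regular value of $q|_U$.

*Step 3: $f=c$ on $C$.* In case (b) this follows by analytic continuation along the rulings. In case (a), let $\theta_0\in(0,\pi]$ be maximal such that $f=c$ on $C\cap\{\theta\le\theta_0\}$. Suppose that $\theta_0<\pi$, and let $z\in C\cap\{\theta=\theta_0\}$.

By continuity, the first two derivatives of $f|_C$ vanish at $z$. If $z$ were critical, the form $H(z)$ would vanish on the hyperplane $T_zC$ and would have rank at most $2<m$. So $z$ is not critical, and $f^{-1}(c)$ is a smooth hypersurface near $z$. Again by continuity, it has the same tangent space and second fundamental form at $z$ as $C$.

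Hence $\dim\ker B\le1$ on the level set near $z$, with equality because $D=0$. By Lemma 3.1, the integral curves of $\ker B$ through the points of $C\cap\{\theta=\theta_0\}$ near $z$ run along the rulings. They extend a uniform distance beyond $\theta_0$. Since $C\cap\{\theta=\theta_0\}$ is compact, this contradicts the choice of $\theta_0$. △

**Lemma 3.3 (neighbourhood of a cone)** *Let $n\ge4$ and let $p$ be a conical saddle of a Morse cost $f$. Put $c=f(p)$ and $q(x)=x^TQ_px$. There is $\eta>0$ such that the following hold on $V=\{|q|\le\eta\}$.*

*i) The only critical points of $f$ are $\pm p$, and they have the same index.*

*ii) $f-c$ has the sign of $q$.*

*iii) For small $\delta>0$, the hypersurface $V\cap\{f=c\pm\delta\}$ is isotopic to $\{q=\pm\eta\}$. The side of increasing $f$ corresponds to the side of increasing $q$.*

**Proof** The rank argument of Step 3 shows that no smooth point of $C_p$ is critical. At such points $G=a\operatorname{grad}q$, with $a$ continuous and non-zero. Since $a\to1$ at $p$, we have $a>0$ on every ruling. By Lemma 2.2, $-p$ is critical and $H(-p)=2\alpha Q_p$ on $p^\perp$ for some $\alpha$. Here $\alpha\ne0$ because $f$ is Morse, and $a\to\alpha$ at $-p$. Thus $\alpha>0$.

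The function $\langle G,\operatorname{grad}q\rangle$ is positive at the smooth points of $C_p$. Near $\pm p$ it is a positive multiple of $|Q_p\xi|^2$, up to $O(|\xi|^3)$. It is therefore positive on $V\setminus\{\pm p\}$ for small $\eta$. This proves i).

Each gradient line of $q$ in $\{0<q\le\eta\}$ runs from $C_p$ to $\{q=\eta\}$, and $f$ increases from the value $c$ along it. For small $\delta$, each line meets $\{f=c+\delta\}$ exactly once, transversally. Sliding along the lines gives the isotopy. The same argument applies where $q<0$, which proves ii) and iii). △

## 4 Costs with the Phase Portrait of the Rayleigh Quotient Flow

The cones are now assembled into a global description of the cost. Subsection 4.1 explains the restriction to $n\geq4$ and to Morse costs. Subsection 4.2 treats smooth costs, and Subsection 4.3 proves the degree bound and its sharpness.

### 4.1 The case $n=3$ and degenerate costs

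**Example 4.1** For every $n\ge3$, the cost $f=x_0x_1\cdots x_m$ is ascending.

Its critical values are $0$ and $\pm n^{-n/2}$. In an open orthant, $g=\log|f|$ has the negative definite Hessian $-\pi_x\operatorname{diag}(x_i^{-2}+n)\pi_x$. So $D\ne0$ there except at the unique extremum, to which all solutions tend as $|f|$ increases.

For the other direction, put
$$w_i=(1+nx_i^2)^{-1},\qquad\bar w=\sum_ix_i^2w_i,\qquad Z_i=x_i(\bar w-w_i).$$
Then $Z$ is tangent to $S$, and $(x_i^{-2}+n)Z_i=(\bar w-1)/x_i+n\bar wx_i$. Hence $(\operatorname{Hess}g)Z=(1-\bar w)\operatorname{grad}g$, with $\bar w<1$. So $Z$ is parallel to $X$ and decreases $|f|$. Along $Z$, the derivative of $\log(x_i^2/x_j^2)$ is $2(w_j-w_i)$. If $x_i^2$ is initially the unique largest square, this derivative stays above a positive constant for each $j\neq i$. The solution then tends to one of the critical points $\pm e_i$. □

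For $n=3$ this is a Morse cubic with fourteen critical points rather than six. For $n\ge4$ it has degenerate critical points and degree $n\le2n-4$. It is not a function of a Rayleigh quotient, since it attains its maximum at exactly $2^{n-1}>4$ points.

### 4.2 Smooth costs

A *chain* is a sequence of symmetric matrices $Q_1\succ\cdots\succ Q_{m-1}$ in which $Q_k$ has $k$ negative eigenvalues and a one-dimensional kernel. Write $q_k$, $C_k$ and $\pm v_k$ for the corresponding forms, cones and vertices.

**Lemma 4.2** *Let $n\ge4$ and let $f$ be a Morse cost with at least one saddle. Suppose that all its saddles are conical. Then $f$ has exactly two critical points of each index. Moreover, there are a chain and values $c_1<\cdots<c_{m-1}$ such that the saddles of index $k$ are $\pm v_k$ and*
$$\operatorname{sign}(f-c_k)=\operatorname{sign}q_k\quad\text{on }S. \tag{5}$$

**Proof** Consider the Reeb graph of $f$, whose points are the connected components of the level sets (Reeb, 1946). It is a finite connected graph whose vertices are the components containing critical points. Along an edge, $f$ is strictly monotone and the components are closed hypersurfaces, isotopic through the gradient flow.

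By Lemma 3.3, every vertex is a local extremum or a cone. An extremum has one edge, which consists of spheres. At a cone $\{q=0\}$ of index $k$, the upward and downward edges correspond respectively to the components of
$$\{q=\eta\}\cong S^k\times S^{m-k-1},\qquad\{q=-\eta\}\cong S^{k-1}\times S^{m-k}.$$
The upper sides $\{q>\eta\}$ and $\{q>-\eta\}$ are homotopy equivalent to $S^{m-k-1}$ and $S^{m-k}$. All of this is read off from the signatures of $Q\mp\eta I$.

If $k=m-1$, there are two upward edges. Each lies, with its upper end, in a component of $\{q>0\}$, and hence in an open hemisphere. An open hemisphere contains no cone, so both edges end at maxima.

If $k\le m-2$, there is one upward edge, and its hypersurfaces are not spheres. It therefore ends at a cone of some index $k'\ge2$. By the isotopy extension theorem, the upper sides at its two ends are homeomorphic. Thus $m-k-1=m-k'$, that is, $k'=k+1$.

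Apply the same reasoning to $-f$. Since the graph is connected, it is a path $C_1,\dots,C_{m-1}$ with two minima attached below $C_1$ and two maxima above $C_{m-1}$. In particular $f^{-1}(c_k)=C_k$, and Lemma 3.3 ii) gives Eq. 5.

It remains to order the matrices. Finsler's lemma states that if $x^TPx>0$ whenever $x\ne0$ and $x^TQx=0$, then $P\succ\tau Q$ for some real $\tau$ (Finsler, 1937). By Eq. 5, $q_k>0$ on $C_{k+1}$, so $Q_k\succ\tau Q_{k+1}$. Evaluating on $C_k$, where $q_{k+1}<0$, gives $\tau>0$. Successive positive rescalings now produce a chain. △

**Definition 4.3** *A Morse cost is of* Rayleigh type *if it has exactly two critical points of each index $k=0,\dots,m$, these two share a value $c_k$, with $c_0<\cdots<c_m$, and there is a chain such that $f^{-1}(c_k)=C_k$ for $1\le k\le m-1$.*

Such a cost skips no critical value. Its extreme levels consist of critical points, and $D=0$ on each cone by Eq. 1. Moreover $K\in\ker B$ is tangent to the rulings. The next lemma gives sufficient conditions for the cost to be ascending.

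**Lemma 4.4** *Let $f$ be of Rayleigh type, with $D\ne0$ off the critical levels. Suppose that for $1\le k\le m-1$:*

*i) near $C_k$, $(-1)^kD=E\cdot(f-c_k)$, with $E$ between two positive constants;*

*ii) on each open ruling of $C_k$, $K$ has exactly one zero, and it is simple.*

*Then $f$ is ascending.*

**Proof** In each direction of time, a solution exists until $f$ reaches the adjacent critical value. If that value is $c_0$ or $c_m$, its level consists of two points and the solution tends to one of them.

Fix $1\le k\le m-1$ and let $Y=-(-1)^kK$. This field is smooth on $S$ and leaves $C_k$ invariant. Near $C_k$ it satisfies $df(Y)=-E\cdot(f-c_k)$. Its forward orbits in $\{c_{k-1}<f<c_{k+1}\}\setminus C_k$ are therefore the solutions of Eq. 2, traversed towards $C_k$.

The linearisation of $Y$ at $\pm v_k$ is $-|\det H|\,I$, so both vertices are sinks. By ii), the other zeros of $Y$ on $C_k$ form a smooth graph $\Gamma=\{\theta=\theta(u)\}$, compact and of dimension $m-2$. Each such zero repels along its ruling, and $C_k\setminus\Gamma$ lies in the basins of the sinks.

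Transversally to $\Gamma$, the linearisation of $Y$ has one positive eigenvalue, along the ruling, and the negative eigenvalue $-E$. Thus $\Gamma$ is a compact normally hyperbolic manifold of equilibria. By the stable manifold theorem (Hirsch *et al.*, 1977, Theorem 4.1), the orbits approaching $\Gamma$ fill an immersed $C^1$ manifold of dimension $m-1$. This is a null set.

Every other orbit under consideration has a limit point in $C_k\setminus\Gamma$. It therefore enters the open basin of a sink and tends to $\pm v_k$. △

**Theorem 4.5 (smooth costs)** *Let $n\ge4$.*

*i) A Morse cost with at least one saddle skips no critical value if and only if it is of Rayleigh type.*

*ii) Every chain belongs to an ascending cost of Rayleigh type.*

**Proof** i) Sufficiency was noted above. For necessity, Lemmas 3.2 and 4.2 give everything except equality of the two minimum values and of the two maximum values.

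Suppose that the minimum values differ. The level of the higher one contains a closed regular hypersurface from the edge of the lower one. This hypersurface lies in an open hemisphere $\{\langle x,w\rangle>0\}$. Where $\langle x,w\rangle$ is least on it, it touches a round sphere of radius less than $\pi/2$ from inside. There $B$ is definite, so $D\neq0$ and a critical value is skipped. The maxima are treated in the same way.

ii) Choose a smooth path $T(t)$, $t\in\mathbb R$, of symmetric matrices with $T'\prec0$ and
$$T(t)=Q_k-(t-k)I\quad\text{for }t\text{ near }k.$$
Use the same formula for all $t\le1$ when $k=1$, and for all $t\ge m-1$ when $k=m-1$. On $[k,k+1]$ one may take
$$-T'=\rho I+(1-\rho)\frac{Q_k-Q_{k+1}-\delta I}{1-\delta},$$
where $\rho$ is smooth, takes values in $[0,1]$, equals $1$ near both ends, and has small integral $\delta$.

Define $f(x)$ as the unique root $t$ of $x^TT(t)x=0$. This is the Rayleigh functional of the nonlinear eigenvalue problem $T(t)x=0$ (Duffin, 1955; Rogers, 1964). It is smooth and equals $k+q_k$ near $C_k$. It also equals $1+q_1$ on $\{f\le1\}$ and $m-1+q_{m-1}$ on $\{f\ge m-1\}$.

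For $k<t<k+1$, the inequalities $Q_k\succ T(t)\succ Q_{k+1}$ show that $T(t)$ has $k+1$ negative and $m-k$ positive eigenvalues. So $T(t)$ is invertible. On $\{f=t\}$ the gradient is a non-zero multiple of $T(t)x$. Also $B$ is a non-zero multiple of the form $T(t)$ on $\{x,T(t)x\}^\perp$, which is non-degenerate. Hence $D\ne0$ there. On the remaining regions $f$ is a Rayleigh quotient. Thus $f$ is of Rayleigh type, and Eqs. 3 and 4 supply the remaining hypotheses of Lemma 4.4. △

### 4.3 Polynomial costs

For a polynomial cost, all the cones come from a single matrix. If $A$ has eigenvalues $\lambda_0<\cdots<\lambda_m$, put
$$\chi(t)=\prod_{k=1}^{m-1}(t-\lambda_k).$$
This polynomial has degree $n-2$.

**Theorem 4.6 (degree bound)** *Let $n\ge4$ and let $f$ be a polynomial of degree $d$ that is Morse on $S$ and has at least one saddle. Suppose that $f$ skips no critical value, or that $f$ is connecting. Then there is a symmetric matrix $A$ with distinct eigenvalues such that*
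$$f=\phi(r_A)+\chi(r_A)\,b\quad\text{on }S, \tag{6}$$
*where $\phi$ and $b$ are polynomials with $\deg\phi\le n-3$ and $\deg b\le d-(2n-4)$. A negative bound means $b=0$.*

*In particular, if $d\le2n-4$, then $f=\psi(r_A)$ with $\psi'>0$ on $[\lambda_0,\lambda_m]$. The scaled Newton flow of $f$ is then the Rayleigh quotient flow of $A$, up to a change of time.*

**Proof** By Lemma 3.2 all saddles are conical, so Lemma 4.2 applies. Put $s=x^Tx$.

*Step 1: division on the sphere.* Let $g$ be a polynomial of degree at most $j$ that equals a constant $\gamma$ on $C_k$. Since $C_k=-C_k$, the even and odd parts of $g-\gamma$ both vanish on $C_k$. Multiplying their homogeneous components by powers of $s$ turns each part into a form of degree at most $j$, with the same values on $S$. By Lemma 2.2 both forms are divisible by $q_k$. Hence
$$g=\gamma+q_k\tilde g\ \text{ on }S,\qquad\deg\tilde g\le j-2. \tag{7}$$

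*Step 2: $I$ is a linear combination of $Q_k$ and $Q_{k+1}$.* Let $F$ be a form of degree $2\ell$ that agrees on $S$ with the even part of $f$. Then $q_k$ divides $F-c_ks^\ell$ for every $k$. Subtracting, and using $c_k\neq c_{k+1}$, we see that $s$ vanishes at every common complex zero of $q_k$ and $q_{k+1}$.

Choose real linear coordinates in which $q_k-q_{k+1}=\sum y_i^2$ and $q_k=\sum\mu_iy_i^2$. Write $s=\sum s_{ij}y_iy_j$ with $s_{ij}=s_{ji}$, and let
$$L=\Big\{w\in\mathbb C^n:\ \sum w_i=\sum\mu_iw_i=0\Big\}.$$
Then $s(y)=0$ whenever $(y_0^2,\dots,y_m^2)\in L$. This condition on $y$ is unchanged by sign changes $y_i\mapsto\sigma_iy_i$. Averaging over the signs, with weight $1$ and with weight $\sigma_i\sigma_j$, gives
$$\sum_is_{ii}y_i^2=0,\qquad s_{ij}y_iy_j=0\quad(i\ne j).$$

The first identity shows that the vector $(s_{ii})$ lies in the span of $(1,\dots,1)$ and $\mu$. The entries of $\mu$ take at least three values, since $q_k$ is indefinite and singular. So this span contains no coordinate vector, and $L$ lies in no coordinate hyperplane. Some point of $L$ therefore has no zero coordinate, and the second identity gives $s_{ij}=0$ for $i\ne j$. This proves the claim.

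*Step 3: the matrix.* Both coefficients in Step 2 are non-zero, because $Q_k$ and $Q_{k+1}$ are singular. Thus $Q_{k+1}=\alpha(Q_k-\beta I)$. On $C_{k+1}$ we have $\beta=q_k>0$. On $C_k$ we have $-\alpha\beta=q_{k+1}<0$, so $\alpha>0$.

Take $A=Q_1$. By induction, each $Q_k$ is a positive multiple of $A-\lambda_kI$, where $\lambda_k$ is a simple eigenvalue with exactly $k$ eigenvalues below it. This holds for $k=1,\dots,m-1$, so all eigenvalues of $A$ are simple.

*Step 4: interpolation.* Put $g_0=f$ and use Eq. 7 to write, in turn,
$$g_{k-1}=\gamma_k+(r_A-\lambda_k)g_k,\qquad\deg g_k\le d-2k.$$
The process continues because, for $l>k$, both $g_{k-1}$ and $r_A-\lambda_k\ne0$ are constant on $C_l$, and hence so is $g_k$. After $m-1$ steps we obtain Eq. 6 with $b=g_{m-1}$.

If $d\le2n-4$, then $b$ is constant and $f=\psi(r_A)$. A point where $\psi'(r_A)=0$ would be a critical point with Hessian of rank at most one. So $\psi'$ has no zero on $[\lambda_0,\lambda_m]$, and it is positive because $c_1<c_2$. △

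**Theorem 4.7 (sharpness)** *Let $n\ge4$ and $A=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$ with $\lambda_0<\cdots<\lambda_m$. Let $b$ be any smooth even function on $S$, or let $b=x_1$. For all sufficiently small $\epsilon\neq0$, the cost*
$$f_\epsilon=r_A+\epsilon\,\chi(r_A)\,b$$
*is of Rayleigh type and ascending.*

*For $b=x_1$ it is a polynomial of degree $2n-3$. For $b=x_0x_1$ it is the restriction of a form of degree $2n-2$. In both cases its critical set is not the set of unit eigenvectors of a symmetric matrix, and it is not a function of a Rayleigh quotient.*

**Proof** For small $\epsilon$ the cost is Morse. It has one critical point of index $k$ near each of $\pm e_k$, and no others. The two minima have equal values, and so do the two maxima. For even $b$ this follows from the symmetry $x\mapsto-x$, and for $b=x_1$ from the reflections in $x_0$ and $x_m$. For $1\le k\le m-1$,
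$$f_\epsilon-\lambda_k=(1+O(\epsilon))(r_A-\lambda_k)$$
uniformly on $S$. So $f_\epsilon$ is of Rayleigh type, with the chain $Q_k=A-\lambda_kI$. We check the hypotheses of Lemma 4.4.

The function $D_\epsilon$ vanishes on $C_k$. By Lemma 2.2,
$$(-1)^kD_\epsilon=E_\epsilon\cdot(r_A-\lambda_k),$$
with $E_\epsilon\to E_0$ uniformly as $\epsilon\to0$. By Eq. 4, condition i) holds on a neighbourhood of $C_k$ that is independent of $\epsilon$.

On fixed neighbourhoods of $\pm e_0$ and $\pm e_m$ the Hessian is definite, so $D_\epsilon$ vanishes there only at the extrema. Outside all these neighbourhoods $D_0$ is bounded away from zero, and hence so is $D_\epsilon$. Thus $D_\epsilon\neq0$ off the critical levels.

The field $K_\epsilon$ is tangent to the rulings of $C_k$ and vanishes at the vertices. So $(-1)^kK_\epsilon=h_\epsilon\sin\theta\,\partial_\theta$ on $C_k$, with $h_\epsilon$ smooth in $(\epsilon,\theta,u)$ up to $\theta=0$ and $\theta=\pi$. Since $h_0=\kappa\cos\theta$, condition ii) holds for small $\epsilon$. Hence $f_\epsilon$ is ascending.

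Now let $b=x_1$ or $b=x_0x_1$. The first choice gives degree $2n-3$. The second gives the restriction of the form
$$(x^Tx)^{n-2}\,x^TAx+\epsilon\,x_0x_1\prod_{k=1}^{n-2}x^T(A-\lambda_kI)x .$$
In both cases $f_\epsilon$ is even in each of $x_2,\dots,x_m$, so its unique critical point near $e_0$ lies in $\mathrm{sp}\{e_0,e_1\}$. That point is not $e_0$, where the gradient is $\epsilon\chi(\lambda_0)e_1\ne0$. It is therefore neither parallel nor orthogonal to the critical point $e_1$.

If a symmetric matrix has finitely many unit eigenvectors, they are pairwise parallel or orthogonal. So the critical set is not of this form. Finally, a function of $r_{A'}$ is invariant under the reflections associated with an orthonormal eigenbasis of $A'$. The basis vectors and their negatives would then be critical points, and would exhaust the $2n$ critical points of $f_\epsilon$. This has just been excluded. △

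A symmetric tensor of order $d$ is identified with a form of degree $d$. Its real unit eigenvectors are the critical points of the form on $S$.

**Corollary 4.8 (tensors)** *Let $n\ge4$. Consider the forms that are Morse on $S$, have a saddle, and either skip no critical value or are connecting. None has odd degree. The least degree of such a form that is not a function of a Rayleigh quotient on $S$ is exactly $2n-2$.*

**Proof** An odd form that is constant on $C_k=-C_k$ vanishes there, which contradicts $c_1<c_2$. An even degree below $2n-2$ is at most $2n-4$, so Theorem 4.6 applies. Theorem 4.7 attains the degree $2n-2$. △

## 5 Conclusions

For Morse costs with a saddle on $S^{n-1}$, $n\ge4$, the ascending behaviour of the Rayleigh quotient flow forces the saddles to be eigenvectors of a monotone nonlinear eigenvalue problem. For polynomial costs that problem can be taken linear. Up to degree $2n-4$ the flow itself is the flow of Mahony and Absil, apart from a change of time, and new flows first appear in degree $2n-3$. In particular, for tensors of a fixed order satisfying these hypotheses, no new ascending flow exists once the dimension is large.

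Two questions are not settled here. One is the classification for $n=3$. The other is to describe the costs whose solutions reach some critical point in forward time, with no condition on the order of the visits or on backward time.

## References

Absil, P.-A., Sepulchre, R., & Mahony, R. 2008. Continuous-time subspace flows related to the symmetric eigenproblem. *Pacific Journal of Optimization*, **4**(2), 179–194.

Benson, A. R., & Gleich, D. F. 2019. Computing tensor Z-eigenvectors with dynamical systems. *SIAM Journal on Matrix Analysis and Applications*, **40**(4), 1311–1324.

Branin, F. H. 1972. Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. *IBM Journal of Research and Development*, **16**, 504–522.

Chern, S. S., & Lashof, R. K. 1957. On the total curvature of immersed manifolds. *American Journal of Mathematics*, **79**, 306–318.

Chu, M. T. 1986. Curves on $S^{n-1}$ that lead to eigenvalues or their means of a matrix. *SIAM Journal on Algebraic and Discrete Methods*, **7**(3), 425–432.

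Duffin, R. J. 1955. A minimax theory for overdamped networks. *Journal of Rational Mechanics and Analysis*, **4**, 221–233.

Finsler, P. 1937. Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Commentarii Mathematici Helvetici*, **9**, 188–192.

Hartman, P., & Nirenberg, L. 1959. On spherical image maps whose Jacobians do not change sign. *American Journal of Mathematics*, **81**, 901–920.

Hirsch, M., & Quapp, W. 2004. Reaction pathways and convexity of the potential energy surface: application of Newton trajectories. *Journal of Mathematical Chemistry*, **36**(4), 307–340.

Hirsch, M. W., Pugh, C. C., & Shub, M. 1977. *Invariant manifolds.* Lecture Notes in Mathematics 583. Springer.

Jaffe, A., Weiss, R., & Nadler, B. 2018. Newton correction methods for computing real eigenpairs of symmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, **39**(3), 1071–1094.

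Mahony, R., & Absil, P.-A. 2003. The continuous-time Rayleigh quotient flow on the sphere. *Linear Algebra and its Applications*, **368**, 343–357.

Reeb, G. 1946. Sur les points singuliers d'une forme de Pfaff complètement intégrable ou d'une fonction numérique. *Comptes Rendus de l'Académie des Sciences, Paris*, **222**, 847–849.

Rogers, E. H. 1964. A minimax theory for overdamped systems. *Archive for Rational Mechanics and Analysis*, **16**, 89–96.
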